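\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TK}{T_{K^\infty}}
\newcommand{\err}{\mathcal{E}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{ass}[theo]{Assumption}
\newtheorem{obs}[theo]{Observation}

\title{A Short Proof of the Spectral Bias of MSE Gradient Flow\\
in Shallow Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of \citet{bm22a}. It says that the test
residual $r_t$ of a shallow network trained by gradient flow stays close to
$\exp(-\TK t)r_0$, where $\TK$ is the integral operator of the Neural Tangent Kernel
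(NTK). The original proof uses three covering arguments, and ours uses none. Up to a
Taylor remainder no larger than the error the theorem already allows, $r_t-r_0$ is a
linear combination of features that are fixed before the data are drawn. The sampling
error along the whole trajectory is therefore controlled by two averages of independent
vectors in a Hilbert space. The proof covers every case of the original statement. It
also removes the input dimension and the number of parameters from the bound, so the
network need not be underparameterized.
\end{abstract}

\section{Introduction}

Neural networks trained by gradient methods usually fit the slowly varying part of a
target function well before its fine detail \citep{rahaman19,xu19}. The Neural Tangent
Kernel of \citet{jacot18} suggests an explanation for this spectral bias. With infinite
width and infinite data, the residual of a network trained on the mean squared error
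(MSE) is $\exp(-\TK t)r_0$. Its component along an eigenfunction of $\TK$ decays
exponentially, and the rate is the eigenvalue.

\citet{bm22a} showed that this description survives at finite width and finite sample
size, and that it holds off the training set. Their theorem is general: both layers and
all biases are trained, the activation may be unbounded, the initialization is only
subgaussian, and the network need not vanish at time zero. The proof takes about thirty
intermediate results. The main obstacle is that $r_t$ depends on the sample, so the law
of large numbers does not apply to it directly. They handle this by covering a class of
networks that contains the trajectory. With $p$ parameters and $n$ samples, this costs
$\sqrt{p/n}$, which confines the result to underparameterized networks.

How much of that uniform control is needed? We show that it is enough to bound six random
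numbers, none of which involves training. The rest of the proof is calculus.

\subsection{Related Work}

Spectral bias on the training set was established by \citet{arora19} and \citet{cao21}.
Our subject is the statement for the test residual, Theorem~3.5 of \citet{bm22a}. We keep
the first step of their proof, the ``damped deviations'' formula, and their separation of
the error into a sampling part and a kernel part. We replace the estimates of both parts.
Their estimates use a net of inputs, a net of pairs of inputs, and a net of networks.
These in turn require singular value bounds for the weight matrix, spatial Lipschitz
bounds for the NTK, and a supremum bound on $r_t$. None of these appears below.

The closest later work is \citet{bm22b}, which treats deep networks and removes the
dependence on $p$. Three of our ingredients appear there: the bound
$|\theta_t-\theta_0|=O(\sqrt t)$, comparison with the linearized network, and measuring
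the initial kernel error in $L^2$. That proof still uses metric entropy, now for the
linearized model, and it imports the Hessian bounds of \citet{liu20}. It assumes an
antisymmetric Gaussian initialization and gives errors of order $m^{-1/4}$ and $n^{-1/4}$
at width $m$, so it does not contain the earlier theorem.

Linearizing the network and then using tools from kernel regression is also the approach
of \citet{nguyen23}. They obtain minimax rates for shallow networks with a bounded
symmetric initialization, under source and capacity conditions. \citet{zhou26} compare
deep networks with kernel gradient descent on the sample, for bounded activations and a
fixed output layer, using uniform concentration of the NTK. Both works pass through an
auxiliary trajectory driven by the finite-width kernel. Their goals and settings differ
from ours, and our argument needs no such trajectory.

The individual tools we use are known. Linearization at initialization is standard
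\citep{lee19,chizat19}, and the $m^{-1/2}$ Lipschitz constant of the gradient is the
shallow case of the phenomenon studied by \citet{liu20}. Viewing an empirical integral
operator as an average in a Hilbert space is classical in kernel learning; see
\citet{rosasco10}. Our contribution is the way they are combined, in identity
\eqref{eq:key} below.

\subsection{Our Contributions}
\begin{itemize}
\item We prove Theorem~\ref{thm:bm}, the main theorem of \citet{bm22a}, for both
initialization schemes. The only probabilistic results we import are three scalar
inequalities, stated in Appendix~\ref{app:notation}.
\item The same proof gives Theorem~\ref{thm:main}, in which the factors $\sqrt d$ and
$\sqrt p$ are absent and all logarithms are explicit.
\item In Corollary~\ref{cor:test} we deduce a test error bound whose sample size does not
depend on the width.
\end{itemize}

\section{Gradient Dynamics and Damped Deviations}

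\subsection{Notations}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner
product, treating matrices as vectors. For a probability measure $\nu$ and a scalar or
vector-valued function $h$, we put $\norm{h}_\nu^2=\int|h|^2\,d\nu$. The supremum norm is
$\norm{\cdot}_\infty$, and $\norm{y}_{\RR^n}=|y|/\sqrt n$. The symbols $\tilde O$ and
$\tilde\Omega$ suppress logarithmic factors, including those in $1/\delta$.

\subsection{Gradient Dynamics and the NTK Integral Operator}
Let $f(x;\theta)$ be a network with input $x\in X\subset\RR^d$ and parameters
$\theta\in\RR^p$. The inputs $x_1,\dots,x_n$ are i.i.d.\ with law $\rho$ and independent
of the random initialization $\theta_0$. Their empirical measure is $\rho_n$. The labels
are $y_i=f^*(x_i)$ for a bounded measurable target $f^*$. Training follows
\[
\dot\theta_t=-\nabla\Phi(\theta_t),\qquad
\Phi(\theta)=\tfrac12\norm{f(\cdot;\theta)-f^*}_{\rho_n}^2 .
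\]
We abbreviate
\[
f_t=f(\cdot;\theta_t),\qquad r_t=f_t-f^*,\qquad
J_t=\nabla_\theta f(\cdot;\theta_t),\qquad \Delta_t=\theta_t-\theta_0 .
\]
The NTK at time $t$ is $K_t(x,x')=\langle J_t(x),J_t(x')\rangle$, and the analytical NTK
is $K^\infty=\EE K_0$. Define
\[
\TK h=\int K^\infty(\cdot,x)h(x)\,d\rho(x),\qquad
T_nh=\int K^\infty(\cdot,x)h(x)\,d\rho_n(x),
\]
and let $T_n^t$ be $T_n$ with $K_t$ in place of $K^\infty$. These operators act on
vector-valued functions coordinatewise. The chain rule gives
\begin{equation}\label{eq:flow}
\dot\theta_t=-\int r_tJ_t\,d\rho_n,\qquad \partial_tr_t=-T_n^tr_t .
\end{equation}
In our setting $K^\infty$ is bounded (Lemma~\ref{lem:event}) and positive semidefinite.
Hence $\TK$ is a compact, self-adjoint, positive operator on $L^2(\rho)$. Let
$\sigma_1\ge\sigma_2\ge\cdots$ be its eigenvalues, with orthonormal eigenfunctions
$\phi_1,\phi_2,\dots$, and let $P_k$ project orthogonally onto the span of the first $k$.

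\subsection{Damped Deviations}
The starting point, due to \citet{bm22a}, is a consequence of Duhamel's formula. We
include its proof in Appendix~\ref{app:damped}.

\begin{lem}\label{lem:damped}
Suppose $\norm{(\TK-T_n^s)r_s}_\rho\le\err$ for all $s\in[0,t]$. Then for every $k$,
\begin{equation}\label{eq:goal}
\norm{P_k(r_t-e^{-t\TK}r_0)}_\rho\le\frac{1-e^{-\sigma_kt}}{\sigma_k}\,\err
\qquad\text{and}\qquad
\norm{r_t-e^{-t\TK}r_0}_\rho\le t\,\err .
\end{equation}
\end{lem}

All the work lies in finding $\err$. Define the Taylor remainder $\eta_s$ by
$r_s=r_0+\langle J_0,\Delta_s\rangle+\eta_s$. By linearity,
\begin{equation}\label{eq:key}
(\TK-T_n^s)r_s=
\underbrace{(\TK-T_n)r_0}_{\mathrm{I}}
+\underbrace{\big\langle(\TK-T_n)J_0,\Delta_s\big\rangle}_{\mathrm{II}}
+\underbrace{(\TK-T_n)\eta_s}_{\mathrm{III}}
+\underbrace{(T_n-T_n^s)r_s}_{\mathrm{IV}} .
\end{equation}
The functions $r_0$ and $J_0$ do not depend on the sample, so the law of large numbers
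applies to them. The vector $\Delta_s$ does depend on the sample, but it now stands
outside the operator, and only its length $O(\sqrt s)$ matters. Term III needs no
cancellation between $\TK$ and $T_n$, because at width $m$ the remainder is already of
order $|\Delta_s|^2/\sqrt m$. Term IV sees $r_s$ only on the training set, where gradient
flow decreases its norm, so a mean square bound on $K^\infty-K_s$ suffices.

\begin{obs}
Up to a finite-width error, the two norms $\norm{(\TK-T_n)r_0}_\rho$ and
$\norm{(\TK-T_n)J_0}_\rho$ control the sampling error at all times. The second is
governed by the length of $J_0(x)$, which is of order one however large $p$ is.
\end{obs}

\section{Main Results}
As in \citet{bm22a}, the network is
\[
f(x;\theta)=\frac1{\sqrt N}\,a^T\sigma(Wx+b)+b_0,\qquad
\theta=(a,W,b,b_0)\in\RR^N\times\RR^{N\times d}\times\RR^N\times\RR ,
\]
and there are two initialization schemes. In the \emph{independent scheme}, $N=m$ and all
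parameters are independent. The entries of each of $a,W,b,b_0$ follow a fixed centered
subgaussian law of unit variance. In the \emph{doubling trick}
\citep{chizat19,zhang20}, $N=2m$. The first $m$ units are drawn as before, unit $m+\ell$
is a copy of unit $\ell$ with outer weight $-a_\ell$, and $b_0=0$. The assumptions are
also theirs, and are in force throughout.

\begin{ass}
The activation $\sigma$ is $C^2$, with $\sigma'$ and $\sigma''$ bounded.
\end{ass}
\begin{ass}
Every $x\in X$ has $|x|\le M$.
\end{ass}
\begin{ass}
$X$ is compact and $\rho$ is a Borel probability measure of full support.
\end{ass}
\begin{ass}
Zero is not an eigenvalue of $\TK$.
\end{ass}

We set $D=3\max\{|\sigma(0)|,M\norm{\sigma'}_\infty,\norm{\sigma'}_\infty,1\}$. The
constants $C$ and $C_0$ depend only on $M$, $|\sigma(0)|$, $\norm{\sigma'}_\infty$,
$\norm{\sigma''}_\infty$ and the subgaussian norms of the initialization laws. The value
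of $C$ may change between occurrences.

\subsection{Underparameterized Regime}
The following is the theorem we set out to prove.

\begin{theo}[{\citealp[Theorem 3.5]{bm22a}}]\label{thm:bm}
Let $S=\norm{f^*}_\infty+S'$, where $S'=0$ under the doubling trick and
$S'=O\big((\tilde O(d)+\log(c/\delta))^{1/2}\big)$ otherwise. Let $T>0$ and suppose
\[
m\ge D^2\norm{y}_{\RR^n}^2T^2,\qquad
m\ge O\big(\log(c/\delta)+\tilde O(d)\big)\max\{T^2,1\}.
\]
With probability at least $1-\delta$, both bounds in \eqref{eq:goal} hold for all
$t\le T$ and all $k$, with
\[
\err=\tilde O\Big(S(1+tS)\frac{\sqrt d}{\sqrt m}+S(1+T)\frac{\sqrt p}{\sqrt n}\Big).
\]
\end{theo}

As in the original, $c$ and the constants implicit in $S'$ and in the second width
condition are taken sufficiently large. The bound is informative when $n\gg p$.

\subsection{Beyond the Underparameterized Regime}
Estimating the four terms of \eqref{eq:key} gives a stronger statement, which we prove in
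Appendix~\ref{app:main}. Theorem~\ref{thm:bm} follows from it by weakening the bound.

\begin{theo}\label{thm:main}
There are constants $C_0,C$ for which the following holds. Let $\delta\in(0,1)$ and
$m\ge\log(8/\delta)$. Let $S_0=\norm{f^*}_\infty+S_0'$, where $S_0'=0$ under the doubling
trick and $S_0'=C_0\sqrt{\log(8/\delta)}$ otherwise. With probability at least
$1-\delta$, both bounds in \eqref{eq:goal} hold for all $k$ and all $t\ge0$ satisfying
\begin{equation}\label{eq:time}
Dt\,(\norm{y}_{\RR^n}+S_0')\le2\sqrt m,
\end{equation}
with
\[
\err=\err(t):=CS_0\left[(1+tS_0)\sqrt{\frac{\log(8m/\delta)}{m}}
+(1+\sqrt t)\sqrt{\frac{\log(8/\delta)}{n}}\right].
\]
\end{theo}

No relation between $m$ and $n$ is required. Stopping once the first $k$ components have
decayed gives a bound on the test error.

\begin{cor}\label{cor:test}
Use the doubling trick, and let $\norm{f^*}_\infty\le1$, $\epsilon\in(0,1/2]$ and
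$t=\sigma_k^{-1}\log(1/\epsilon)$. If $m=\tilde\Omega(\sigma_k^{-4}\epsilon^{-1})$ and
$n=\tilde\Omega(\sigma_k^{-3}\epsilon^{-1})$, then with probability at least $1-\delta$,
\[
\tfrac12\norm{r_t}_\rho^2\le2\epsilon+\norm{(I-P_k)f^*}_\rho^2 .
\]
\end{cor}

The corresponding requirements in \citet{bm22a} are
$m=\tilde\Omega(d\sigma_k^{-4}\epsilon^{-1})$ and
$n=\tilde\Omega(p\sigma_k^{-4}\epsilon^{-1})$. In \citet{bm22b} they are
$m=\tilde\Omega(\sigma_k^{-8}\epsilon^{-2})$ and
$n=\tilde\Omega(\sigma_k^{-6}\epsilon^{-2})$, although that result also applies to deep
networks and ours does not.

\section{Conclusion and Future Directions}
Spectral bias off the training set follows from Duhamel's formula, one Taylor expansion,
and moment bounds for averages at initialization. The underparameterization in the
original theorem was a cost of the covering argument. Identity \eqref{eq:key} holds for
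any architecture, so it is natural to ask whether it gives the same rates for deep
networks. That would require substitutes for Lemmas~\ref{lem:grad} and~\ref{lem:event},
which use the single hidden layer.

\appendix
\section*{Appendix}
The proof has three steps.
\begin{itemize}
\item Bound the Taylor remainder and the motion of the NTK, deterministically
(Appendix~\ref{app:det}).
\item Bound six random quantities at time zero (Appendix~\ref{app:prob}).
\item Insert these bounds into \eqref{eq:key} (Appendix~\ref{app:proofs}).
\end{itemize}

\section{Additional Notations}\label{app:notation}
The entrywise product is $\odot$. For a random element $Y$ of a Hilbert space with norm
$|\cdot|$, we put $\norm{Y}_{(q)}=(\EE|Y|^q)^{1/q}$. For real $Y$ and $j=1,2$, we put
$\norm{Y}_{\psi_j}=\inf\{\Lambda>0:\EE\exp(|Y/\Lambda|^j)\le2\}$, so that
$\norm{Y^2}_{\psi_1}=\norm{Y}_{\psi_2}^2$. We use three standard facts about independent
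real random variables, in which $c_1,c_2>0$ are absolute constants.
\begin{itemize}
\item \emph{Subgaussian sums} \citep[Proposition 2.6.1]{vershynin18}. If the $Y_i$ are
centered, then $\|\sum_iY_i\|_{\psi_2}^2\le c_1\sum_i\norm{Y_i}_{\psi_2}^2$.
\item \emph{Bernstein's inequality} \citep[Theorem 2.8.1, after centering]{vershynin18}.
If $\norm{Y_i}_{\psi_1}\le\Lambda$, then
$\PP\big(|\frac1m\sum_{i=1}^m(Y_i-\EE Y_i)|\ge\Lambda\tau\big)
\le2\exp(-c_2m\min\{\tau^2,\tau\})$ for all $\tau\ge0$.
\item \emph{Khintchine's inequality} \citep{haagerup81}. For uniform signs
$\varepsilon_i$, real numbers $z_i$ and $q\ge2$, we have
$\|\sum_i\varepsilon_iz_i\|_{(q)}^2\le q\sum_iz_i^2$.
\end{itemize}

\section{NTK Deviation and Parameter Norm Bounds}\label{app:det}
In this section the sample and $\theta_0=(a^0,W^0,b^0,b_0^0)$ are arbitrary. Let
$u^0(x)=W^0x+b^0$ and
\[
g(x)=\Big(1+\frac{|a^0|^2+|u^0(x)|^2}{N}\Big)^{1/2},\qquad
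A=1+\norm{a^0}_\infty,\qquad
B=\norm{g}_\rho+\norm{g}_{\rho_n},\qquad
R=\norm{r_0}_{\rho_n}.
\]

\subsection{Comparison With the Initial Gradient}
The next bounds hold on all of parameter space, so we never have to confine the
trajectory to a ball.

\begin{lem}\label{lem:grad}
For all $x\in X$ and all $\theta=\theta_0+\Delta\in\RR^p$,
\begin{align}
|\nabla_\theta f(x;\theta)|&\le Cg(x)+D|\Delta|/\sqrt m,\label{eq:size}\\
|\nabla_\theta f(x;\theta)-J_0(x)|&\le CA|\Delta|/\sqrt m,\label{eq:lip}\\
|f(x;\theta)-f_0(x)-\langle J_0(x),\Delta\rangle|&\le CA|\Delta|^2/\sqrt m.
\label{eq:taylor}
\end{align}
\end{lem}
\begin{proof}
Write $\tilde x=(x,1)$, $u=Wx+b$ and $u^0=u^0(x)$. Then $|a-a^0|\le|\Delta|$ and
$|u-u^0|\le|\tilde x||\Delta|$. The blocks of the gradient are
\[
\partial_af=\frac{\sigma(u)}{\sqrt N},\qquad
\partial_{(W,b)}f=\frac{(a\odot\sigma'(u))\,\tilde x^T}{\sqrt N},\qquad
\partial_{b_0}f=1 .
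\]
Put $L=\norm{\sigma'}_\infty\sqrt{1+M^2}$, so that $2L\le D$ and
$|\sigma(u)-\sigma(u^0)|\le L|\Delta|$. Then
\[
|\nabla_\theta f(x;\theta)|\le1+\frac{|\sigma(u)|+L|a|}{\sqrt N}
\le1+\frac{|\sigma(u^0)|+L|a^0|}{\sqrt N}+\frac{2L|\Delta|}{\sqrt N}.
\]
Since $\sigma$ grows at most linearly and $N\ge m$, this gives \eqref{eq:size}. For
\eqref{eq:lip}, we have already bounded the change in the first block. For the second,
\[
a\odot\sigma'(u)-a^0\odot\sigma'(u^0)
=(a-a^0)\odot\sigma'(u)+a^0\odot\big(\sigma'(u)-\sigma'(u^0)\big)
\]
has norm at most
$\norm{\sigma'}_\infty|\Delta|+\norm{a^0}_\infty\norm{\sigma''}_\infty|\tilde x||\Delta|
\le CA|\Delta|$. Integrating \eqref{eq:lip} along the segment from $\theta_0$ to $\theta$
gives \eqref{eq:taylor}.
\end{proof}

\subsection{Bounds Along the Flow}
\begin{lem}\label{lem:flow}
The gradient flow exists for all $t\ge0$ and satisfies
\[
\norm{r_t}_{\rho_n}\le R,\qquad |\Delta_t|\le R\sqrt t,\qquad
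\norm{K_t-K_0}_{\rho\otimes\rho_n}\le CAB^2\,\frac{Rt}{\sqrt m}\,e^{2DRt/\sqrt m}.
\]
\end{lem}
\begin{proof}
As $\Phi$ is $C^2$, the flow exists locally, and
$\frac{d}{dt}\Phi(\theta_t)=-|\dot\theta_t|^2$. This gives the first bound. With
Cauchy--Schwarz it also gives
\[
|\Delta_t|^2\le t\int_0^t|\dot\theta_s|^2\,ds\le t\,\Phi(\theta_0)\le tR^2,
\]
which rules out blow-up in finite time.

Let $\beta(t)=\max\{\norm{J_t}_\rho,\norm{J_t}_{\rho_n}\}$. By \eqref{eq:flow} and
Cauchy--Schwarz, $|\Delta_t|\le R\int_0^t\beta(s)\,ds$. Hence \eqref{eq:size} gives
$\beta(t)\le CB+\frac{DR}{\sqrt m}\int_0^t\beta(s)\,ds$, and Gr\"onwall's inequality
yields
\[
\beta(t)\le CBe^{DRt/\sqrt m},\qquad |\Delta_t|\le CBRt\,e^{DRt/\sqrt m}.
\]
Finally,
\[
(K_t-K_0)(x,x')=\langle J_t(x)-J_0(x),J_t(x')\rangle+\langle J_0(x),J_t(x')-J_0(x')\rangle,
\]
so \eqref{eq:lip} gives
$\norm{K_t-K_0}_{\rho\otimes\rho_n}\le CA|\Delta_t|\,(\beta(t)+\beta(0))/\sqrt m$.
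Substituting the bounds on $\beta$ and $|\Delta_t|$ finishes the proof.
\end{proof}

\section{Concentration at Initialization}\label{app:prob}

\subsection{Moments of Averages}
We need one bound for averages over units and one for averages over samples. Both are
standard; the second is the Marcinkiewicz--Zygmund inequality in a Hilbert space.

\begin{lem}\label{lem:avg}
Let $q\ge2$.
\begin{itemize}
\item[(i)] If $Y_1,\dots,Y_m$ are i.i.d.\ real variables and $m\ge q$, then
$\|\frac1m\sum_\ell Y_\ell-\EE Y_1\|_{(q)}\le C\sqrt{q/m}\,\norm{Y_1}_{\psi_1}$.
\item[(ii)] If $Z_1,\dots,Z_n$ are i.i.d.\ in a separable Hilbert space, then
$\|\frac1n\sum_iZ_i-\EE Z_1\|_{(q)}\le2\sqrt{q/n}\,\norm{Z_1}_{(q)}$.
\end{itemize}
\end{lem}
\begin{proof}
(i) The tail in Bernstein's inequality is at most $2e^{-c_2m\tau^2}+2e^{-c_2m\tau}$. Its
integral against $q\tau^{q-1}d\tau$ is
$2\Gamma(q/2+1)(c_2m)^{-q/2}+2\Gamma(q+1)(c_2m)^{-q}$. The $q$th root of this is at most
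$C(\sqrt{q/m}+q/m)\le C\sqrt{q/m}$.

(ii) For fixed vectors $z_i$ with coordinates $z_{ij}$ in an orthonormal basis, the
triangle inequality in $L^{q/2}$ and Khintchine's inequality give
\[
\Big\|\sum_i\varepsilon_iz_i\Big\|_{(q)}^2
\le\sum_j\Big\|\sum_i\varepsilon_iz_{ij}\Big\|_{(q)}^2\le q\sum_i|z_i|^2 .
\]
Let $Z_i'$ be independent copies of the $Z_i$. By Jensen's inequality, the symmetry of
$Z_i-Z_i'$, and the last display applied conditionally,
\[
\Big\|\sum_i(Z_i-\EE Z_i)\Big\|_{(q)}
\le\Big\|\sum_i\varepsilon_i(Z_i-Z_i')\Big\|_{(q)}
\le2\sqrt q\,\Big\|\sum_i|Z_i|^2\Big\|_{(q/2)}^{1/2}
\le2\sqrt{qn}\,\norm{Z_1}_{(q)}.\qedhere
\]
\end{proof}

\subsection{Control of the Network and the Sample}
\begin{lem}\label{lem:event}
Let $q=\log(8/\delta)\le m$, and let $C_0$ be large enough. Then
$\norm{K^\infty}_\infty\le C$, and with probability at least $1-\delta$ all of the
following hold:
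\begin{align*}
&\text{(a) } A\le C\sqrt{\log(8m/\delta)},
&&\text{(d) } \norm{K_0-K^\infty}_{\rho\otimes\rho_n}\le C\sqrt{q/m},\\
&\text{(b) } B\le C,
&&\text{(e) } \norm{(\TK-T_n)r_0}_\rho\le CS_0\sqrt{q/n},\\
&\text{(c) } \norm{f_0}_{\rho_n}\le S_0',
&&\text{(f) } \norm{(\TK-T_n)J_0}_\rho\le C\sqrt{q/n}.
\end{align*}
\end{lem}
\begin{proof}
All parameters here are at initialization, so we drop the superscript $0$. Since
$\PP(|a_\ell|>\tau)\le2e^{-\tau^2/C}$, a union bound over $\ell\le m$ shows that (a)
fails with probability at most $\delta/4$. For any random variable $Y$, Markov's
inequality gives $\PP(|Y|>e\norm{Y}_{(q)})\le e^{-q}=\delta/8$. As
$\delta/4+5\delta/8<\delta$, it suffices to bound the $q$th moments of the left sides of
(b)--(f). Note that $q>2$.

\emph{Fixed inputs.} Fix $x,x'\in X$. Under both initialization schemes, $g(x)^2-1$ and
$K_0(x,x')-1$ are the averages over $\ell\le m$ of the i.i.d.\ variables
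\[
a_\ell^2+u_\ell(x)^2\qquad\text{and}\qquad
\sigma(u_\ell(x))\sigma(u_\ell(x'))
+(1+\langle x,x'\rangle)\,a_\ell^2\,\sigma'(u_\ell(x))\sigma'(u_\ell(x')),
\]
respectively. Under the doubling trick $f_0=0$. Under the independent scheme,
$(f_0(x)-b_0)/\sqrt m$ is the average of the i.i.d.\ centered variables
$a_\ell\sigma(u_\ell(x))$, and $\norm{b_0}_{(q)}\le C\sqrt q$.

Each of these three summands is bounded in absolute value by
$C(1+a_\ell^2+u_\ell(x)^2+u_\ell(x')^2)$. The bound for subgaussian sums gives
$\norm{u_\ell(x)}_{\psi_2}^2\le C(1+|x|^2)\le C$, so each summand has $\psi_1$ norm at
most $C$. Using Lemma~\ref{lem:avg}(i) and $g\le g^2$, and choosing $C_0$ large enough,
we obtain
\begin{equation}\label{eq:pointwise}
\norm{g(x)}_{(q)}\le C,\qquad
\norm{f_0(x)}_{(q)}\le S_0'/e,\qquad
\norm{(K_0-K^\infty)(x,x')}_{(q)}\le C\sqrt{q/m}.
\end{equation}
It follows that $\norm{r_0(x)}_{(q)}\le S_0$ and, by \eqref{eq:size}, that
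$\norm{J_0(x)}_{(q)}\le C$. In particular
$|K^\infty(x,x')|\le\norm{J_0(x)}_{(2)}\norm{J_0(x')}_{(2)}\le C$.

\emph{Integrating over inputs.} Let $F$ be a function determined by $\theta_0$, and let
$\nu$ be $\rho$, $\rho_n$ or $\rho\otimes\rho_n$. Since $\nu$ is independent of
$\theta_0$, Jensen's inequality and Fubini's theorem give
\begin{equation}\label{eq:jensen}
\EE\norm{F}_\nu^q\le\EE\int|F|^q\,d\nu\le\sup_z\EE|F(z)|^q .
\end{equation}
Applied to $F=g$, $f_0$ and $K_0-K^\infty$, this turns \eqref{eq:pointwise} into the
moment bounds for (b), (c) and (d).

\emph{Sampling.} Let $h$ be $r_0$ or $J_0$. Given $\theta_0$, the functions
$Z_i=K^\infty(\cdot,x_i)h(x_i)$ are i.i.d.\ in $L^2(\rho)$ or $L^2(\rho;\RR^p)$. Their
average is $T_nh$, their mean is $\TK h$, and $\norm{Z_i}_\rho\le C|h(x_i)|$. Apply
Lemma~\ref{lem:avg}(ii) given $\theta_0$, and then integrate over $\theta_0$:
\[
\EE\norm{(\TK-T_n)h}_\rho^q\le\big(C\sqrt{q/n}\big)^q\,\EE|h(x_1)|^q
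\le\Big(C\sqrt{q/n}\,\sup_x\norm{h(x)}_{(q)}\Big)^q .
\]
The supremum is at most $S_0$ for $h=r_0$ and at most $C$ for $h=J_0$. This gives the
moment bounds for (e) and (f).
\end{proof}

\section{Proofs of the Main Results}\label{app:proofs}

\subsection{Damped Deviations}\label{app:damped}
\begin{proof}[Proof of Lemma~\ref{lem:damped}]
The derivative $\partial_sr_s(x)$ is jointly continuous and $X$ is compact, so
$s\mapsto r_s$ is $C^1$ in $L^2(\rho)$. Differentiate $e^{-(t-s)\TK}r_s$ in $s$ using
\eqref{eq:flow}, and integrate over $[0,t]$:
\[
r_t-e^{-t\TK}r_0=\int_0^te^{-(t-s)\TK}(\TK-T_n^s)r_s\,ds .
\]
The operators $P_ke^{-(t-s)\TK}$ and $e^{-(t-s)\TK}$ have norms at most
$e^{-\sigma_k(t-s)}$ and $1$. Integrating these two bounds gives \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Work on the event of Lemma~\ref{lem:event}, which does not depend on $t$ or $k$. Let $t$
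satisfy \eqref{eq:time} and let $s\le t$. By (c), $R\le\norm{y}_{\RR^n}+S_0'\le S_0$, and
so $DRs/\sqrt m\le2$. Lemma~\ref{lem:flow} and (b) now give
\[
\norm{r_s}_{\rho_n}\le S_0,\qquad |\Delta_s|\le S_0\sqrt s,\qquad
\norm{K_s-K_0}_{\rho\otimes\rho_n}\le CAS_0s/\sqrt m .
\]
We bound the four terms of \eqref{eq:key}, using Cauchy--Schwarz in $\RR^p$ for II and in
$L^2(\rho_n)$ for IV:
\begin{align*}
\norm{\mathrm{I}}_\rho&\le CS_0\sqrt{q/n}
&&\text{by (e)},\\
\norm{\mathrm{II}}_\rho&\le\norm{(\TK-T_n)J_0}_\rho\,|\Delta_s|\le CS_0\sqrt s\sqrt{q/n}
&&\text{by (f)},\\
\norm{\mathrm{III}}_\rho&\le2\norm{K^\infty}_\infty\norm{\eta_s}_\infty
\le CAS_0^2s/\sqrt m
&&\text{by \eqref{eq:taylor}},\\
\norm{\mathrm{IV}}_\rho&\le\norm{K^\infty-K_s}_{\rho\otimes\rho_n}\norm{r_s}_{\rho_n}
\le CS_0\sqrt{q/m}+CAS_0^2s/\sqrt m
&&\text{by (d)}.
\end{align*}
By (a), their sum is at most $\err(t)$. Lemma~\ref{lem:damped} completes the proof.
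\end{proof}

\subsection{Proofs of Theorem~\ref{thm:bm} and Corollary~\ref{cor:test}}
\begin{proof}[Proof of Theorem~\ref{thm:bm}]
With the implicit constants large enough, $S\ge S_0$, and the second width condition
gives $m\ge\log(8/\delta)$ and $DTS_0'\le\sqrt m$. The first gives
$DT\norm{y}_{\RR^n}\le\sqrt m$. Thus every $t\le T$ satisfies \eqref{eq:time}, and
Theorem~\ref{thm:main} applies. Since $1+\sqrt t\le2(1+T)$ and $d,p\ge1$,
\[
\err(t)\le C\sqrt{\log(8m/\delta)}
\Big(S(1+tS)\frac{\sqrt d}{\sqrt m}+S(1+T)\frac{\sqrt p}{\sqrt n}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Here $S_0\le1$, and $t\ge1/C$ because $\sigma_k\le\norm{K^\infty}_\infty\le C$. Take
$m\ge Ct^4\epsilon^{-1}\log(8m/\delta)$ and $n\ge Ct^3\epsilon^{-1}\log(8/\delta)$ with
$C$ large. Then the hypotheses of Theorem~\ref{thm:main} hold at time $t$, and
$t^2\err(t)^2\le\epsilon$. Since $r_0=-f^*$ and $e^{-\sigma_kt}=\epsilon$,
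\[
\tfrac12\norm{r_t}_\rho^2\le\norm{e^{-t\TK}f^*}_\rho^2+t^2\err(t)^2
\le\epsilon^2+\norm{(I-P_k)f^*}_\rho^2+\epsilon .\qedhere
\]
\end{proof}

\end{document}
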